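\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\aP}{\mathrm{P}}
\newcommand{\aD}{\mathrm{D}}
\newcommand{\aI}{\mathrm{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Staking Pools with Unequal Stakes:\\ A Sharp Bound for Equilibrium Uniqueness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gersbach, Mamageishvili and Schneider study staking pool formation among a continuum of honest and malicious agents, where pool owners keep a fixed share $\lambda$ of the rewards. They prove existence and uniqueness of equilibrium for equal stakes and free delegation, and leave unequal stakes open. We analyze the game for $\lambda\in(0,1)$ and any joint distribution of stakes, pool costs and delegation costs with finite total stake. First, an equilibrium exists, and we give an exact condition for honest agents to run pools. Second, equilibrium aggregates and payoffs are unique if stakes are equal or if delegation is free. Third, without these assumptions, they are unique for every distribution if and only if $\lambda\le(2+\sqrt h)/(2+\sqrt h+h^{3/2})$, where $h$ is the honest share of the stake. We also find the exact bound for every limit on stake inequality. In an example above the bound, malicious agents control less than one third of the active stake in one equilibrium and one half in another.
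\end{abstract}

\section{Introduction}

On many proof-of-stake (PoS) blockchains, a token holder can run a staking pool, delegate to someone else's pool, or stay out of validation. Delegators cannot tell honest pool owners from malicious ones. The rule that divides rewards between owners and delegators therefore determines how much stake ends up under malicious control. To choose this rule, a designer needs to know whether honest agents will open pools, and whether the rule leads to a single outcome.

\citet{GMS}, henceforth GMS, answer both questions for a continuum of agents who each hold one token and can delegate at no cost. Let $H$ and $M$ be the honest and the malicious stake, and let $\lambda$ be the owner's share of a pool's reward. Their main result (Theorem~1) states that an equilibrium with a positive cost threshold exists if and only if $\lambda>M/(H+M)$, and that it is then unique. They name arbitrary stake distributions as a problem for future research.

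We solve this problem, and allow for arbitrary delegation costs at the same time. Stakes and the two costs may be correlated in any way. The proof of GMS intersects an increasing and a decreasing function of one variable. In our setting, payoffs depend on three aggregates that move separately: the stake of pool owners, the number of pools, and the delegated stake. Moreover, decisions can reinforce each other. When large holders close their pools and delegate, small holders find it worthwhile to open pools. Their entry dilutes the return on the owners' own stake, which gives large holders a reason to close.

Our main result, Theorem~\ref{thm:main}, determines exactly when this feedback can sustain two equilibria. We take $\lambda\in(0,1)$, and uniqueness refers to the three aggregates, which fix all payoffs and the level of security.

First, an equilibrium always exists, and one explicit condition decides whether all equilibria have honest pools or none does.

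Second, if delegation is free, the equilibrium is unique for every stake distribution, and honest pools form if and only if $\lambda$ exceeds an explicit bound. Under the assumptions of GMS, this bound is $M/(H+M)$.

Third, let delegation costs be arbitrary, let $h=H/(H+M)$, and suppose that every honest stake is at least $\eps$ times every other one. The case $\eps=0$ imposes no restriction. Then the equilibrium is unique for all such populations if and only if
\[
\frac{1-\lambda}{\lambda}\;\ge\;\frac{(1-\eps)\,h}{1-2\eps+2\sqrt{1/h-\eps(1-\eps)}} .
\]
The condition always holds for equal stakes, and it always holds for $\lambda\le 3/4$. For every $\eps<1$, however, it fails when $\lambda$ is close to one, which is the share that maximizes security in GMS.

We also show that pools cannot raise security if the adversary attracts at least as much delegation per token as any honest owner. Finally, if honest agents can divide their stake according to arbitrary finite menus of plans, the exact bound for uniqueness becomes $\lambda\le 1-h/4$.

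Section~\ref{sec:lit} reviews related work, and Section~\ref{sec:model} sets up the game. Section~\ref{sec:eq} contains the main theorem and its proof. Section~\ref{sec:security} turns to security, and Section~\ref{sec:num} gives numerical examples. Section~\ref{sec:ext} treats stake splitting and the case $\lambda=1$. Section~\ref{sec:concl} collects open questions.

\section{Related Literature}\label{sec:lit}

\textit{Staking Pools:} The closest work is GMS, from which we take the reward rule, the timing and the behavior of malicious agents. They also consider a common delegation cost, again with equal stakes. \citet{Brunjes} design reward schemes that lead to a target number of pools. \citet{KKMS} let finitely many agents with different stakes, costs and outside options choose among the same three actions as here. For a different family of reward schemes, they give sufficient conditions for a profile to be a pure equilibrium. \citet{KKMT} study pool formation in oceanic games under Shapley and proportional sharing.

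\textit{Uniqueness in Staking Games:} \citet{ZW} prove uniqueness of equilibrium in a proportional-allocation game among a fixed set of heterogeneous validators. Their players choose how much to stake and do not delegate. We are not aware of earlier results on uniqueness or multiplicity in the GMS game with unequal stakes.

\textit{Games with a Continuum of Players:} Our existence proof is the standard fixed-point argument of \citet{Schmeidler}, applied to aggregates as in \citet{Rath}. Adding the optimality conditions of two equilibria is the first step of the monotonicity method of \citet{Rosen} and \citet{LL}. Our game does not satisfy their type of monotonicity condition for large $\lambda$. We bound the extent of the failure, and combine this with restrictions on which agents can change their action. That heterogeneous players can cause multiplicity is known from congestion networks \citep{Milchtaich}.

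\section{Model}\label{sec:model}

\subsection{The General Set-up}

An honest agent has a type $(w,g,c,c_d)$. Here $w>0$ is the stake, $c\ge0$ is the cost of running a pool, and $c_d\ge0$ is the cost of delegating. The \emph{weight} $g>0$ measures how strongly the agent's pool would attract delegations. A \emph{population} is a finite Borel measure $\mu$ on types with
\[
H=\int w\,d\mu\in(0,\infty),\qquad \Gamma=\int g\,d\mu<\infty .
\]
Atoms are allowed. Delegation is \emph{free} if $c_d=0$ almost everywhere. We ignore null sets of types throughout.

Malicious agents always run pools. Their total stake is $M>0$, and their pools have positive weights with total $m>0$. We write $h=H/(H+M)\in(0,1)$. The block reward is $R>0$. The designer fixes the owners' share $\lambda\in(0,1)$, and we put
\[
\kappa=\frac{1-\lambda}{\lambda}.
\]

\subsection{Staking Pool Formation Game}

The game $\mathcal G$ has three stages.
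\begin{itemize}
\item[] Stage 1: Each honest agent decides whether to open a pool with his/her stake.
\item[] Stage 2: The other honest agents delegate their stake or stay idle. Each delegation is spread over all pools in proportion to their weights.
\item[] Stage 3: Pools share $R$ in proportion to their total stake. Each owner keeps the fraction $\lambda$, and the pool's delegators share the rest pro rata.
\end{itemize}

A \emph{profile} $\sigma=(\sigma_\aP,\sigma_\aD,\sigma_\aI)$ is a measurable map that gives, for each type, the fractions who run a pool, delegate and stay idle. Its \emph{aggregates} are the owners' stake, the total weight of pools, and the delegated stake:
\[
S=M+\int w\,\sigma_\aP\,d\mu,\qquad G=m+\int g\,\sigma_\aP\,d\mu,\qquad D=\int w\,\sigma_\aD\,d\mu .
\]
The active stake is $T=S+D$. A pool with own stake $w$ and weight $g$ has size $w+gD/G$, and the delegators together receive $(1-\lambda)R$. With the \emph{returns}
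\begin{equation}\label{eq:returns}
a=\frac{\lambda R}{T},\qquad x=\frac{\lambda R\,D}{T\,G},\qquad q=\frac{(1-\lambda)R}{D},
\end{equation}
the payoffs from the three actions are
\begin{equation}\label{eq:payoffs}
u_\aP=aw+xg-c,\qquad u_\aD=qw-c_d,\qquad u_\aI=0 .
\end{equation}

The weights let us treat two information structures at once.
\begin{itemize}
\item \emph{Anonymous pools.} If delegators see only pool identifiers, as in GMS, then $g\equiv1$ and $m$ is the measure of malicious pools. As $m$ is arbitrary, the adversary may divide its stake over as many pools as it likes.
\item \emph{Visible stakes.} A pool with own stake $w$ and delegations $s$ pays $(1-\lambda)(R/T)(1+w/s)$ per delegated token. These payments are equal across pools exactly when $s$ is proportional to $w$. This is the case $g=w$ and $m=M$.
\end{itemize}
The basic game of GMS has $w=g=1$, $m=M$ and free delegation.

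\begin{definition}[Balanced Population]
Let $\eps\in[0,1]$. A population is \emph{$\eps$-balanced} if $g/w\ge\eps\,\tilde g/\tilde w$ for any two of its types.
\end{definition}

Every population is $0$-balanced. With anonymous pools, the definition says that every honest stake is at least $\eps$ times every other one. With visible stakes, every population is $1$-balanced.

\section{Equilibrium Analysis}\label{sec:eq}

\subsection{Equilibrium Concept}

\begin{definition}[Equilibrium]
A profile is an \emph{equilibrium} if $D>0$ and almost every type uses only actions that maximize \eqref{eq:payoffs}. It \emph{has honest pools} if $\int\sigma_\aP\,d\mu>0$. The equilibrium is \emph{unique} if all equilibria have the same aggregates $(S,G,D)$.
\end{definition}

We exclude $D=0$ because the return to delegating would then be infinite. By \eqref{eq:payoffs}, every equilibrium is of the threshold type. With
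\begin{equation}\label{eq:threshold}
c^*(w,g,c_d)=aw+xg-\max\{qw-c_d,0\},
\end{equation}
an agent runs a pool if $c<c^*$ and does not if $c>c^*$. The aggregates determine this threshold and all payoffs. If $c$ is atomless conditional on $(w,g,c_d)$, they also determine the set of pool owners. In the setting of GMS, our notion of uniqueness thus agrees with theirs.

\begin{lemma}\label{lem:exist}
The game $\mathcal G$ has an equilibrium.
\end{lemma}

\begin{proof}
All profiles satisfy $a\le\lambda R/M$ and $x\le\lambda R/m$. Choose $\bar q$ so large that $\eta:=(1-\lambda)R/\bar q<H/2$ and that the types with
\[
\bar q w-c_d>\lambda R\,(w/M+g/m)
\]
hold stake at least $H/2$. These types strictly prefer to delegate when $q=\bar q$.

For $v=(S,G,D)$ in $K=[M,M+H]\times[m,m+\Gamma]\times[0,H]$, define returns by \eqref{eq:returns}, but with $\max\{D,\eta\}$ in place of $D$ in the formula for $q$. They are continuous in $v$. Let $B(v)\subseteq K$ be the set of aggregates of profiles that are optimal at these returns. It is nonempty and convex.

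To see that $B$ has a closed graph, let $v_n\to v$, and let $\sigma^n$ be optimal at $v_n$ with aggregates converging to $v^*$. A subsequence of $\sigma^n$ converges weak-$*$ in $L^\infty(\mu)$ to a profile $\sigma$. Since $w$ and $g$ are integrable, $\sigma$ has aggregates $v^*$. Let $\ell_j(v)=\min\{1,\max_k u_k-u_j\}$ be the truncated loss from action $j$ at $v$. By bounded convergence, $\ell_j(v_n)\to\ell_j(v)$ in $L^1(\mu)$. Along the subsequence,
\[
\int\sum_j\sigma_j\,\ell_j(v)\,d\mu=\lim_n\int\sum_j\sigma^n_j\,\ell_j(v_n)\,d\mu=0 ,
\]
so $v^*\in B(v)$.

By Kakutani's fixed-point theorem, there is $v\in B(v)$. If $D\le\eta$ at this point, then $q=\bar q$ and hence $D\ge H/2>\eta$, a contradiction. Thus the truncation does not bind, and we have an equilibrium.
\end{proof}

\subsection{Comparing Two Equilibria}

Let $\sigma$ and $\sigma'$ be equilibria of the same game. Primes refer to $\sigma'$, and we write $\Delta S=S'-S$, and likewise for other quantities. We say that a type \emph{moves} from action $j$ to action $k$ if $\sigma_j\sigma'_k>0$. Then $u_j\ge u_k$ and $u'_k\ge u'_j$, so
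\begin{equation}\label{eq:move}
\Delta u_k\ge\Delta u_j,\qquad\text{where}\quad
\Delta u_\aP=w\Delta a+g\Delta x,\quad \Delta u_\aD=w\Delta q,\quad \Delta u_\aI=0 .
\end{equation}
The products $\sigma_j\sigma_k'$ have marginals $\sigma$ and $\sigma'$, so these moves account for all changes in the aggregates. Multiplying $\Delta u_k-\Delta u_j$ by $\sigma_j\sigma_k'$, summing over $j$ and $k$, and integrating gives
\begin{equation}\label{eq:Phi}
\Phi:=\Delta a\,\Delta S+\Delta x\,\Delta G+\Delta q\,\Delta D\;\ge\;0 .
\end{equation}
The next lemma turns \eqref{eq:Phi} into a quadratic inequality that holds however far apart the equilibria are. Define
\[
\alpha=\frac{\Delta T}{\sqrt{TT'}},\qquad \beta=\frac{\Delta D}{\sqrt{DD'}},\qquad \theta=\sqrt{\frac{DD'}{TT'}} .
\]
Since $D/T\le D/(M+D)$ and $D\le H$, we have $0<\theta\le h$, and $\theta<h$ if $D\ne D'$.

\begin{lemma}\label{lem:quad}
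Any two equilibria satisfy
\begin{equation}\label{eq:quad}
4(\alpha^2+\kappa\beta^2)\le\theta\,(\alpha+\beta)^2 .
\end{equation}
If $D=D'$, they have the same aggregates.
\end{lemma}

\begin{proof}
From \eqref{eq:returns} and $\Delta S=\Delta T-\Delta D$,
\[
\frac{\Delta a\,\Delta S}{\lambda R}=-\alpha^2+\theta\alpha\beta,\qquad
\frac{\Delta q\,\Delta D}{\lambda R}=-\kappa\beta^2 .
\]
Write $T'/T=e^{2\tau}$ and $D'/D=e^{2\delta}$. Then $\alpha=2\sinh\tau$, $\beta=2\sinh\delta$, $D'/T'=\theta e^{\delta-\tau}$ and $D/T=\theta e^{\tau-\delta}$. By the inequality of arithmetic and geometric means,
\[
\frac{\Delta x\,\Delta G}{\lambda R}
=\frac{D'}{T'}+\frac DT-\frac{D'}{T'}\frac{G}{G'}-\frac DT\frac{G'}{G}
\le 2\theta\cosh(\delta-\tau)-2\theta .
\]
Next,
\[
\alpha\beta+2\cosh(\delta-\tau)-2=2\cosh(\delta+\tau)-2=4\sinh^2\frac{\delta+\tau}2\le\frac{(\alpha+\beta)^2}{4},
\]
because $\alpha+\beta=4\sinh\frac{\delta+\tau}2\cosh\frac{\delta-\tau}2$. Adding the three terms of $\Phi$ yields
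\[
0\le\frac{\Phi}{\lambda R}\le\frac\theta4(\alpha+\beta)^2-\alpha^2-\kappa\beta^2 ,
\]
which is \eqref{eq:quad}.

If $D=D'$, then $\beta=0$, and \eqref{eq:quad} forces $\alpha=0$. Hence $S=S'$ and $\Phi=-\lambda R\,(D/T)(\Delta G)^2/(GG')$. By \eqref{eq:Phi}, $G=G'$.
\end{proof}

We now show that the feedback described in the introduction is present whenever there are two equilibria.

\begin{lemma}\label{lem:order}
Suppose that $D'>D$. Then $T'>T$ and $x'>x$. A positive measure of types moves from running a pool to delegating, and a positive measure moves from being idle to running a pool. In particular, both equilibria have honest pools. If the population is $\eps$-balanced, then
\begin{equation}\label{eq:cone}
\kappa\beta\le(1-\eps)\,\theta\,\alpha .
\end{equation}
\end{lemma}

\begin{proof}
We have $\Delta q<0$, so by \eqref{eq:move} no type moves from $\aI$ to $\aD$. Since $D$ increases, a positive measure of types moves from $\aP$ to $\aD$. For such a type,
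\begin{equation}\label{eq:exit}
\Delta a+\frac gw\,\Delta x\le\Delta q<0 .
\end{equation}

Suppose that $\Delta T\le0$. Then $\Delta a\ge0$ and $\Delta S<0$, and \eqref{eq:exit} gives $\Delta x<0$. As $xG=\lambda RD/T$ increases, $\Delta G>0$. All three terms of $\Phi$ are then nonpositive, and two are negative. This contradicts \eqref{eq:Phi}. Hence $\Delta T>0$ and $\Delta a<0$.

Since the active stake increases and no type moves from $\aI$ to $\aD$, a positive measure of types moves from $\aI$ to $\aP$. For such a type, with stake $\tilde w$ and weight $\tilde g$,
\begin{equation}\label{eq:entry}
\Delta a+\frac{\tilde g}{\tilde w}\,\Delta x\ge0 .
\end{equation}
Thus $\Delta x>0$. For an $\eps$-balanced population, \eqref{eq:exit} and \eqref{eq:entry} give
\[
\Delta q-\Delta a\ge\frac gw\,\Delta x\ge\eps\,\frac{\tilde g}{\tilde w}\,\Delta x\ge-\eps\,\Delta a ,
\]
that is, $-\Delta q\le(1-\eps)(-\Delta a)$. Substituting $-\Delta q=\lambda R\kappa\beta/\sqrt{DD'}$ and $-\Delta a=\lambda R\alpha/\sqrt{TT'}$ yields \eqref{eq:cone}.
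\end{proof}

\subsection{Equilibrium Characterization}

We first describe the returns that prevail when only malicious agents run pools. Let $W(q)=\int w\,\one\{c_d\le qw\}\,d\mu$ be the stake that weakly prefers delegating at return $q>0$ to staying idle. Its left limit is $W(q-)=\int w\,\one\{c_d<qw\}\,d\mu$. The function $qW(q)$ is nondecreasing and right-continuous, runs from $0$ to $\infty$, and is strictly increasing where it is positive. So there is exactly one $q_0>0$ with
\begin{equation}\label{eq:q0}
q_0W(q_0-)\le(1-\lambda)R\le q_0W(q_0).
\end{equation}
Let $D_0=(1-\lambda)R/q_0$. The \emph{participation condition} is
\begin{equation}\label{eq:part}
\mu\left\{c<\frac{\lambda R}{M+D_0}\Bigl(w+\frac{gD_0}{m}\Bigr)-\max\{q_0w-c_d,0\}\right\}>0 .
\end{equation}
For $\theta\in(0,1)$ and $\eps\in[0,1]$, let
\[
z(\theta,\eps)=1-2\eps+2\sqrt{1/\theta-\eps(1-\eps)} .
\]
This function is strictly decreasing in $\theta$. It exceeds $1$, as the square root exceeds $\eps$. The two bounds on the owners' share are
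\begin{equation}\label{eq:bounds}
\underline\lambda=\operatorname*{ess\,inf}\ \frac{w+cH/R}{(1+h)\,w+hHg/m},
\qquad
\bar\lambda(h,\eps)=\frac{z(h,\eps)}{z(h,\eps)+(1-\eps)h}.
\end{equation}
Our main result is the following.

\begin{theorem}\label{thm:main}
Let $H,M,m,R>0$ and $\lambda\in(0,1)$. Statements (i)--(iii) hold for every population with stake $H$.
\begin{enumerate}
\item[(i)] An equilibrium exists. If \eqref{eq:part} holds, every equilibrium has honest pools. If it fails, the equilibrium is unique and has no honest pools.
\item[(ii)] If delegation is free, the equilibrium is unique. It has honest pools if and only if $\lambda>\underline\lambda$.
\item[(iii)] If the population is $\eps$-balanced and $\lambda\le\bar\lambda(h,\eps)$, the equilibrium is unique.
\item[(iv)] If $\lambda>\bar\lambda(h,\eps)$, some $\eps$-balanced population with stake $H$ has two equilibria with different aggregates. It can be chosen with anonymous pools, two stake levels, a common delegation cost, and bounded atomless pool costs.
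\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Part (i).} Existence is Lemma~\ref{lem:exist}. In an equilibrium without honest pools, $S=M$, $G=m$ and $W(q-)\le D\le W(q)$. Since $qD=(1-\lambda)R$, \eqref{eq:q0} gives $q=q_0$ and $D=D_0$. The bound on $c$ in \eqref{eq:part} is then the threshold \eqref{eq:threshold}. As nobody opens a pool, \eqref{eq:part} fails.

Conversely, suppose that \eqref{eq:part} fails. Let types with $c_d<q_0w$ delegate, and let types with $c_d>q_0w$ stay idle. By \eqref{eq:q0}, we can divide the remaining types between these two actions so that $D=D_0$. Nobody gains from opening a pool, so this is an equilibrium. By Lemmas~\ref{lem:quad} and~\ref{lem:order}, two equilibria with different aggregates both have honest pools. Hence all equilibria have the aggregates $(M,m,D_0)$, and none has honest pools.

\medskip
\emph{Part (ii).} With free delegation, $u_\aD>0$, so nobody is idle and $T=H+M$ in every equilibrium. By Lemma~\ref{lem:order}, all equilibria have the same $D$, and Lemma~\ref{lem:quad} gives uniqueness. Moreover, $D_0=H$ and $q_0=(1-\lambda)R/H$. After multiplication by $H/R$, the inequality in \eqref{eq:part} reads
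\[
w+cH/R<\lambda\bigl[(1+h)\,w+hHg/m\bigr].
\]
It holds on a set of positive measure if and only if $\lambda>\underline\lambda$.

\medskip
\emph{Part (iii).} Suppose that two equilibria have different aggregates. By Lemma~\ref{lem:quad}, we may assume $D'>D$. Then $\theta<h$, and $\alpha,\beta>0$ by Lemma~\ref{lem:order}. For $\eps=1$, this contradicts \eqref{eq:cone}. So let $\eps<1$ and put $y=(1-\eps)\theta/\kappa>0$. By \eqref{eq:cone},
\[
\alpha/\beta\ge1/y>\kappa .
\]
The function $\varphi(r)=(r^2+\kappa)/(1+r)^2$ has derivative $2(r-\kappa)/(1+r)^3$, so it increases for $r\ge\kappa$. Together with \eqref{eq:quad}, this gives
\[
\frac\theta4\ge\varphi(\alpha/\beta)\ge\varphi(1/y)=\frac{1+\kappa y^2}{(1+y)^2}=\frac{1+(1-\eps)\theta y}{(1+y)^2}.
\]
Rearranging,
\[
\frac4\theta\le(1+y)^2-4(1-\eps)y=\bigl(y-(1-2\eps)\bigr)^2+4\eps(1-\eps).
\]
Thus $|y-(1-2\eps)|\ge2\sqrt{1/\theta-\eps(1-\eps)}>1$. Since $y-(1-2\eps)>-1$, the difference is positive, and so $y\ge z(\theta,\eps)>z(h,\eps)$. Therefore
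\begin{equation}\label{eq:kappa}
\kappa<\frac{(1-\eps)h}{z(h,\eps)} .
\end{equation}
As $\lambda=1/(1+\kappa)$, this is equivalent to $\lambda>\bar\lambda(h,\eps)$, contrary to the assumption.

\medskip
\emph{Part (iv).} We have $\eps<1$, because $\bar\lambda(h,1)=1$. Since $\bar\lambda$ is continuous in $\eps$, we may also assume $\eps>0$. Write $z=z(h,\eps)$, and note that \eqref{eq:kappa} holds.

\emph{Step 1: Parameters.} Let $\omega=\sqrt{1/h-\eps(1-\eps)}-\eps>0$. Expanding shows that $\omega^2+\omega+1/h=z\,(\omega+\eps)$. Define
\[
\xi(s)=1-s-\frac{s}{h\omega}+\frac\eps\omega,\qquad\text{so that}\qquad
\xi(s)-\omega s=\frac{(\omega+\eps)(1-sz)}{\omega}.
\]
By \eqref{eq:kappa}, $\xi(1/z)=\omega/z<(\omega/\eps)(1/z-\kappa/h)$. We can therefore fix $s>0$ slightly below $1/z$ such that
\begin{equation}\label{eq:window}
\omega s<\xi(s)<\frac\omega\eps\Bigl(s-\frac\kappa h\Bigr).
\end{equation}

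\emph{Step 2: Two profiles.} Let $g\equiv1$, $w_1=\omega H/m$ and $w_2=w_1/\eps$. For small $t>0$, we form an $\eps$-balanced population from three groups:
\begin{center}
\begin{tabular}{|c|c|c|c|c|}
\hline
Group & Individual stake & Total stake & Action in $\sigma$ & Action in $\sigma'$\\
\hline\hline
1 & $w_1$ & $ts(H+M)$ & idle & pool\\
2 & $w_2$ & $tH$ & pool & delegate\\
3 & $w_2$ & $H-tH-ts(H+M)$ & delegate & delegate\\
\hline
\end{tabular}
\end{center}
Groups 1 and 2 have measures $tsm/(h\omega)$ and $t\eps m/\omega$. Hence
\[
\Delta T=ts(H+M),\qquad \Delta D=tH,\qquad \Delta G=tm\Bigl(\frac{s}{h\omega}-\frac\eps\omega\Bigr).
\]
In both profiles, $(T,D,G)=(H+M,H,m)+O(t)$. As $t\to0$, the returns converge to
\[
\hat a=\frac{\lambda R}{H+M},\qquad \hat x=\frac{\hat aH}{m},\qquad \hat q=\frac{\kappa\hat a}{h}.
\]
Here $\hat aw_1=\omega\hat x$. Also $\hat q<\hat a$, by \eqref{eq:kappa} and $z>1$. Up to terms of order $t^2$, \eqref{eq:returns} gives $\Delta a=-\hat ast$, $\Delta q=-\hat qt$ and $\Delta x=\hat x\,\xi(s)\,t$. By \eqref{eq:window}, for small $t$,
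\begin{align}
w_1\Delta a+\Delta x&=\hat xt\,\bigl[\xi(s)-\omega s\bigr]+O(t^2)>0,\label{eq:g1}\\
w_2(\Delta a-\Delta q)+\Delta x&=\hat xt\,\Bigl[\xi(s)-\frac\omega\eps\Bigl(s-\frac\kappa h\Bigr)\Bigr]+O(t^2)<0.\label{eq:g2}
\end{align}

\emph{Step 3: Costs.} Choose a common delegation cost $c_d\in(\hat qw_1,\hat qw_2)$. Fix $t$ so small that \eqref{eq:g1} and \eqref{eq:g2} hold, and that both profiles satisfy $qw_1<c_d<qw_2$ and $q<a$. In both profiles, the best alternative to running a pool is then to stay idle for group~1 and to delegate for groups~2 and~3.

Distribute the pool costs of groups~1 and~2 uniformly on
\[
\bigl(aw_1+x,\ a'w_1+x'\bigr)\qquad\text{and}\qquad
\bigl((a'-q')w_2+x'+c_d,\ (a-q)w_2+x+c_d\bigr),
\]
respectively. These intervals have positive endpoints, and they are nonempty by \eqref{eq:g1} and \eqref{eq:g2}. Distribute the pool costs of group~3 uniformly on a bounded interval above the second one. The endpoints displayed are the thresholds \eqref{eq:threshold} of the two stake levels in the two profiles. Hence every agent strictly prefers the prescribed action, both in $\sigma$ and in $\sigma'$. The two profiles are equilibria with $D\ne D'$.
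\end{proof}

Part (ii) contains Theorem~1 of GMS for $\lambda<1$, and Section~\ref{sec:one} adds $\lambda=1$. Indeed, if $w=g=1$, $m=M$ and the support of $c$ starts at zero, then
\[
\underline\lambda=\frac1{1+h+hH/M}=\frac{M}{H+M}.
\]

Parts (iii) and (iv) together say that the equilibrium is unique for all $\eps$-balanced populations if and only if $\lambda\le\bar\lambda(h,\eps)$. The extreme cases are
\[
\bar\lambda(h,1)=1\qquad\text{and}\qquad\bar\lambda(h,0)=\frac{2+\sqrt h}{2+\sqrt h+h^{3/2}}>\frac34 .
\]
So, among the two information structures of Section~\ref{sec:model}, multiplicity requires anonymous pools, unequal stakes, costly delegation and $\lambda>3/4$, all at once. The constant $3/4$ cannot be raised, since $\bar\lambda(h,0)\to3/4$ as $h\to1$.

\section{Blockchain Security}\label{sec:security}

We measure the threat to the blockchain by the share of active stake in malicious pools,
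\[
\pi=\frac{M+mD/G}{T}.
\]
As a benchmark, consider a system without delegation, in which validators keep their whole reward. Its active stake $S_b$ satisfies
\[
M+\int w\,\one\{c<Rw/S_b\}\,d\mu\;\le\;S_b\;\le\;M+\int w\,\one\{c\le Rw/S_b\}\,d\mu .
\]
This determines $S_b$, by the argument used for \eqref{eq:q0}. The malicious share in the benchmark is $M/S_b$.

With equal stakes, GMS show that pools do not improve on the benchmark. We extend this to the case where $g/w\le m/M$ for all honest types. The condition always holds with visible stakes. With anonymous pools, it says that the average own stake of a malicious pool is no larger than any honest stake.

\begin{proposition}
Suppose that $g/w\le m/M$ almost everywhere. Then every equilibrium satisfies $\pi\ge M/S_b$. Of two equilibria with different aggregates, the one with more delegation has strictly more active stake and a weakly larger malicious share.
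\end{proposition}

\begin{proof}
Let $p=a+xm/M=\lambda R\pi/M$. The assumption gives $G\le Sm/M$, so $\lambda R=aS+xG\le pS$. It also gives $c\le aw+xg\le pw$ for every honest pool owner. If $\pi<M/S_b$, then $p<\lambda R/S_b$. All honest owners then have $c<Rw/S_b$, and hence $S\le S_b$. This yields $pS<\lambda R$, a contradiction.

If $D'>D$, Lemma~\ref{lem:order} gives $T'>T$ and $\Delta x>0$. By \eqref{eq:entry},
$\Delta p\ge\Delta a+(\tilde g/\tilde w)\Delta x\ge0$, so $\pi'\ge\pi$.
\end{proof}

The first claim needs the assumption. Let $w=g=1$ and $m<M$, and let delegation be free. Suppose that a measure $n\in(0,H)$ of agents has $c=0$, and that the others have $c>R(1/M+1/m)$. For $\lambda$ close to one, exactly the first group runs pools. Then $\pi$ is an average of $M/(M+n)$ and $m/(m+n)$ with positive weights, and so it lies below the benchmark share $M/(M+n)$.

\section{Numerical Illustrations}\label{sec:num}

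Table~\ref{tab:bound} lists values of $\bar\lambda(h,\eps)$. In each row, stakes that differ by a factor of ten already give almost the same bound as unrestricted stakes.

\begin{table}[htbp]
\centering
\begin{tabular}{|c|c|c|c|c|c|}
\hline
$h$ & $\eps=0$ & $\eps=0.1$ & $\eps=0.5$ & $\eps=0.9$ & $\eps=1$\\
\hline\hline
$2/3$ & 0.838 & 0.841 & 0.870 & 0.959 & 1\\
$3/4$ & 0.815 & 0.818 & 0.847 & 0.950 & 1\\
$9/10$ & 0.775 & 0.777 & 0.805 & 0.931 & 1\\
\hline
\end{tabular}
\caption{The uniqueness bound $\bar\lambda(h,\eps)$, rounded.}\label{tab:bound}
\end{table}

The two equilibria in the proof of Theorem~\ref{thm:main}(iv) are close to each other, but equilibria can also be far apart. Take anonymous pools with $M=m=10$, $H=90$, $R=100$, $\lambda=0.99$ and $c_d=0.1$, and the three groups in Table~\ref{tab:example}. In the first equilibrium,
\[
(S,G,D)=(70,11,20),\qquad (a,x,q)=(1.1,\ 2,\ 0.05),\qquad \pi=\tfrac{31}{99}.
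\]
In the second,
\[
(S,G,D)=(20,20,80),\qquad (a,x,q)=(0.99,\ 3.96,\ 0.0125),\qquad \pi=\tfrac12 .
\]
The two malicious shares lie on opposite sides of the usual Byzantine fault tolerance level of one third. The less secure equilibrium is the one in which every token is staked.

\begin{table}[htbp]
\centering
\begin{tabular}{|c|c|c||c|c|c||c|c|c|}
\hline
\multicolumn{3}{|c||}{Group} & \multicolumn{3}{c||}{First equilibrium} & \multicolumn{3}{c|}{Second equilibrium}\\
\hline
Measure & $w$ & $c$ & $u_\aP$ & $u_\aD$ & Action & $u_\aP$ & $u_\aD$ & Action\\
\hline\hline
10 & 1 & 4 & $-0.9$ & $-0.05$ & idle & $0.95$ & $-0.0875$ & pool\\
1 & 60 & 64 & $4$ & $2.9$ & pool & $-0.64$ & $0.65$ & delegate\\
1 & 20 & 30 & $-6$ & $0.9$ & delegate & $-6.24$ & $0.15$ & delegate\\
\hline
\end{tabular}
\caption{Payoffs in two equilibria of the same game.}\label{tab:example}
\end{table}

\section{Extensions}\label{sec:ext}

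\subsection{Splitting Stakes}

A large holder may wish to run several pools, or to put part of the stake into a pool and delegate the rest. To allow for this, let a type consist of a stake $w>0$ and a menu of $J$ plans, where $J$ is any fixed integer and plans may repeat. Plan $j$ places stake $y_j\ge0$ in pools of total weight $g_j\ge0$, delegates $e_j\ge0$, and costs $C_j\ge0$. We require $y_j+e_j\le w$, and $g_j=0$ exactly when $y_j=0$. The payoff is
\[
u_j=ay_j+xg_j+qe_j-C_j .
\]
Each menu contains a plan that delegates the whole stake, and $w$ and $\max_jg_j$ are integrable. The aggregates $S-M$, $G-m$ and $D$ are the integrals of $y_j$, $g_j$ and $e_j$ over the chosen plans. We denote this game by $\mathcal G_s$.

\begin{proposition}
Let $H,M,m,R>0$ and $\lambda\in(0,1)$. The game $\mathcal G_s$ always has an equilibrium. The equilibrium is unique for all populations with stake $H$ and all menus if and only if $\lambda\le1-h/4$.
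\end{proposition}

\begin{proof}
For existence, we change only the choice of $\bar q$ in Lemma~\ref{lem:exist}. Let $C$ be a type's cost of delegating everything. Choose $\bar q$ so that $\eta<H/4$ and the types with $\bar qw/2>C+\lambda R\,(w/M+\max_jg_j/m)$ hold stake at least $H/2$. At $q=\bar q$, they delegate at least half of their stake, so $D\ge H/4>\eta$. The rest of the proof applies with plans in place of actions.

Inequality \eqref{eq:Phi} holds as before, with $\Delta u_j=y_j\Delta a+g_j\Delta x+e_j\Delta q$. Hence so does Lemma~\ref{lem:quad}. If two equilibria have different aggregates, then $\beta\ne0$ and $\theta<h$. By \eqref{eq:quad} and the Cauchy--Schwarz inequality,
\[
4(\alpha^2+\kappa\beta^2)\le\theta\Bigl(1+\frac1\kappa\Bigr)(\alpha^2+\kappa\beta^2)=\frac{\theta}{1-\lambda}\,(\alpha^2+\kappa\beta^2).
\]
Thus $\lambda\ge1-\theta/4>1-h/4$.

Conversely, let $\lambda>1-h/4$, and put $\gamma=(1-\kappa)/2>0$. Consider a group of measure $t\gamma m$ with individual stake $(H+\kappa(H+M))/(\gamma m)$. Its plan $A$ places $H/(\gamma m)$ in a pool of weight one and delegates nothing. Its plan $B$ places $\kappa(H+M)/(\gamma m)$ in two pools of weight one each and delegates $H/(\gamma m)$. Delegating everything is prohibitively costly for this group. The remaining honest agents have only the plan of delegating everything at no cost.

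When the group switches from $A$ to $B$, we have $\Delta T=t\kappa(H+M)$, $\Delta D=tH$ and $\Delta G=t\gamma m$. Expanding around $(T,D,G)=(H+M,H,m)$ gives
\begin{align*}
\frac{\Phi}{\lambda R}&=t^2\bigl[-\kappa^2+h\kappa+h\gamma(1-\kappa-\gamma)-\kappa\bigr]+O(t^3)\\
&=t^2(1+\kappa)^2\bigl[h/4-(1-\lambda)\bigr]+O(t^3),
\end{align*}
which is positive for small $t$. Now $\Phi/(t\gamma m)$ is the amount by which the revenue advantage of $B$ over $A$ rises when the group switches. Choose $C_A,C_B\ge0$, one of them zero, so that $C_B-C_A$ lies strictly between the two values of this advantage. Each plan is then optimal, with a positive payoff, when the whole group uses it. Both profiles are equilibria.
\end{proof}

\subsection{Owners Keep the Whole Reward}\label{sec:one}

GMS also allow $\lambda=1$, with the convention that agents who are indifferent between delegating and staying idle delegate. Under this convention, Theorem~\ref{thm:main}(ii) extends to $\lambda=1$, provided that $c$ is atomless conditional on $(w,g)$. Here we set $q=0$ and permit $D=0$.

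To see this, note that $a=R/(H+M)$, and that the owners are the types with $c<aw+xg$. The resulting aggregates $G(x)\ge m$ and $D(x)\ge0$ are continuous in $x\ge0$. The first is nondecreasing and the second is nonincreasing. So the equilibrium condition $xG(x)=aD(x)$ has exactly one solution. There are no honest pools if and only if $c\ge a(w+gH/m)$ almost everywhere, in which case the solution is $x=aH/m$. This condition is equivalent to $\underline\lambda\ge1$.

\section{Conclusion}\label{sec:concl}

With free delegation, the equilibrium theorem of GMS holds for every stake distribution, with $\underline\lambda$ in place of $M/(H+M)$. With costly delegation, existence and an exact participation condition survive. Uniqueness is then guaranteed for all $\eps$-balanced populations precisely up to the owners' share $\bar\lambda(h,\eps)$. A designer who raises the share beyond this point may face several equilibria with very different levels of security.

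Our results concern a continuum of agents, a fixed reward, and an adversary whose pools are given. It remains open how the bound changes with finitely many agents or with rewards that depend on security, and which equilibrium is reached when agents adjust their choices over time.

\end{document}
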